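\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\pv}{\bm{p}}
\newcommand{\Pv}{\bm{P}}
\newcommand{\ph}{\hat{p}}
\newcommand{\qh}{\hat{q}}
\newcommand{\phv}{\hat{\bm{p}}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\uv}{\bm{u}}
\newcommand{\av}{\bm{a}}
\newcommand{\SoO}{\mathit{SoO}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Stability of Weighted Majority Voting under Unbiased Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Weighted Majority Voting} (WMV) is optimal when its weights are computed from the probabilities that the sources are correct (\emph{trustworthiness}). A decision maker who knows only the means of these probabilities (\emph{trust}) loses some accuracy. Bai, Wang, Muller, Cheng and Chen call this loss the \emph{Stability of Optimality} gap, and bound it by the decision error times a sum of uncertainties over all sources. We replace their bound by sharp ones. If every trust value is at least $(1+\theta)/2$, and every source's error probability is known to relative precision $d$, then the gap is at most
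\[
\frac{d}{\pi}+\frac{1}{\sqrt{8\pi e}}\,\frac{d^2}{\theta^2}
\]
for any number of sources, and neither constant can be lowered. For arbitrary trust values and arbitrary independent distributions of trustworthiness, we give a bound that uses only variances. It is proportional to the decision error, and it is optimal up to an absolute constant, jointly in all its parameters, whenever that error is at most $1/4$. For an even number of sources with bounded errors in their weights, we find the worst case exactly.
\end{abstract}

\section{Introduction}

Crowdsourced labels, classifier ensembles and rating systems all turn many unreliable opinions into one decision. Weighted Majority Voting (WMV) does this by choosing the option whose supporters have the largest total weight. For independent sources, the best weights are the log-odds of their probabilities of being correct~\cite{NP}. These probabilities, the \emph{trustworthiness} of the sources, are seldom available, so the weights are computed from estimates, called \emph{trust}.

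Bai et al.~\cite{Bai} study the cost of this substitution when trust is \emph{unbiased}, that is, when trustworthiness is random and trust is its mean. Their Stability of Optimality theorem bounds the lost accuracy by $\frac{\varepsilon}{2}\sum_i d_i$, and by a slightly smaller product expression. Here $\varepsilon$ is the probability of a wrong decision and $d_i$ is the relative uncertainty about the error probability of source $i$. They also observe in experiments that the loss hardly changes with the number of sources, and they ask for a more precise analysis that goes beyond their assumption on the support. How large can the loss really be, and which features of the sources determine it?

In this paper we answer this question in three steps. First, we show that learning the trustworthiness of $n$ sources is worth at most as much as consulting $n$ additional sources whose weights are the largest possible weight errors. For even $n$ this identifies the worst case exactly (Theorem~\ref{thm:exact}).

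Second, suppose that all $d_i\le d$ and all trust values are at least $(1+\theta)/2$. We prove that the loss is at most $d/\pi+d^2/(\sqrt{8\pi e}\,\theta^2)$ for every $n$, and that both constants are optimal (Theorem~\ref{thm:sharp}). The improvement is unbounded: for about $\theta^{-2}$ sources of trust $(1+\theta)/2$ and $d=\theta^2$, the earlier bound stays above a positive constant as $\theta\to0$, while ours is $O(\theta^2)$. The parameter $\theta$ cannot be removed. With many weak sources the loss can approach $0.08$ even though every uncertainty tends to zero.

Third, we drop the assumptions on the support and on the smallest trust value. We prove that the loss is at most a constant times
\[
\varepsilon\,\min\Big\{1,\ \tau,\ \tau^2+\kappa\tau+r\sqrt{\log(1/\varepsilon)}\Big\}.
\]
Here $\tau$ and $r$ are the Euclidean norm and the maximum of the relative standard deviations, and $\kappa$ compares them with the advantage of each source over a coin toss (Theorem~\ref{thm:upper}). For $\varepsilon\le1/4$ this is the exact order of the worst case in all four parameters (Theorem~\ref{thm:lower}).

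Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:sens} studies how a vote responds when trustworthiness is revealed. Section~\ref{sec:stab} proves the stability theorems.

\section{Related Work}\label{sec:related}

For known trustworthiness, Nitzan and Paroush~\cite{NP} proved the optimality of log-odds weights. The error of this rule was estimated by Berend and Kontorovich~\cite{BK}, Gao et al.~\cite{GLZ}, Manino et al.~\cite{MTJ}, and Kontorovich and Avital~\cite{KA}. The error is determined by a total variation distance between product measures, and such distances have recently been compared and estimated up to constant factors~\cite{K26,Smirnov}. We use the change of measure from this literature, in the form given in~\cite{KA}. The estimates themselves do not control our quantity well, since it is a difference of two errors that may be nearly equal.

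For unknown trustworthiness, Berend and Kontorovich~\cite{BK} analyze frequentist and Bayesian plug-in rules. The closest work is that of Bai et al.~\cite{Bai}, from whom we take the model, and we know of no later improvement of their bound. In decision theory, De Lara and Gossner~\cite{DG} show that a little information has first-order value to an undecided agent, and second-order value to an agent whose best action varies smoothly. The two terms of Theorem~\ref{thm:sharp} reflect these two effects.

Several of our tools come from other areas. Dominating a bounded likelihood ratio by a binary symmetric signal is a comparison of experiments in the sense of Blackwell~\cite{Blackwell}, and is the idea behind the composition theorem for differential privacy of Kairouz, Oh and Viswanath~\cite{KOV}. The frequency of close votes is a Littlewood--Offord problem~\cite{Erdos}. We treat it with the Kolmogorov--Rogozin inequality~\cite{Rogozin,Esseen}, and with the standard Fourier reduction to equal coefficients (see~\cite{Halasz,MMR}). Our contribution is to connect these tools to the stability gap and to obtain matching upper and lower bounds.

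\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{Bai}, with bold letters for vectors. The symbols $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $z_+=\max\{z,0\}$.

Each of $n$ sources supports one of two options. Let $\Upsilon_i=1$ if source $i$ is correct and $\Upsilon_i=-1$ otherwise. Given trustworthiness $\pv\in[0,1]^n$, the indicator vector has the law
\[
\mu_{\pv}(\xv)=\prod_{i:x_i=1}p_i\prod_{i:x_i=-1}(1-p_i),\qquad \xv\in\{-1,1\}^n .
\]
Let $\omega(\pv',\pv)$ be the accuracy, under this law, of WMV with weights $\log(p_i'/(1-p_i'))$ and ties broken by a fair coin. With more options, this is the accuracy when all incorrect sources agree, which is the quantity used in~\cite{Bai}. With the true weights, WMV errs on the less likely member of each pair $\{\xv,-\xv\}$, so
\begin{equation}\label{eq:err}
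\err(\pv):=1-\omega(\pv,\pv)=\frac12\sum_{\xv}\min\{\mu_{\pv}(\xv),\mu_{\pv}(-\xv)\}.
\end{equation}
We use \eqref{eq:err} on all of $[0,1]^n$, which allows negative weights. Ignoring sources with $p_i<1/2$ can only lower this ideal accuracy, so our upper bounds also hold under that convention. Our lower bounds use only trustworthiness values of at least $1/2$.

\begin{definition}[Stability of Optimality gap~\cite{Bai}]
An \emph{instance} is a vector $\Pv$ of independent random variables $P_i\in[0,1]$ with trust values $\ph_i=\E P_i\in[1/2,1)$. Its gap is
\[
\SoO(\Pv)=\E\,\omega(\Pv,\Pv)-\E\,\omega(\phv,\Pv).
\]
\end{definition}

Independence gives $\E\mu_{\Pv}=\mu_{\phv}$, and hence $\SoO(\Pv)=\err(\phv)-\E\err(\Pv)$. We write
\[
\qh_i=1-\ph_i,\quad \theta_i=2\ph_i-1,\quad w_i=\log\frac{\ph_i}{\qh_i},\quad \varepsilon=\err(\phv),\quad L=\log\frac1\varepsilon ,
\]
and call $\theta_i$ the \emph{advantage} of source $i$. Since $w_i=2\artanh\theta_i$, we have $w_i\ge2\theta_i$ always, and $w_i\le3\theta_i$ when $\theta_i^2\le1/2$.

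Suppose that $|P_i-\ph_i|\le\delta_i\le\qh_i$, and put $d_i=\delta_i/\qh_i$. The bound of~\cite[Theorem 2]{Bai}, stated there for nonnegative weights, is
\begin{equation}\label{eq:old}
\SoO(\Pv)\le\varepsilon\Big(1-\prod_i\big(1-\tfrac12d_i\big)\Big)\le\frac\varepsilon2\sum_i d_i .
\end{equation}

\begin{example}\label{ex}
Take $100$ sources with $\ph_i=0.55$ and $\delta_i=0.009$. Then $\theta_i=0.1$, $d_i=0.02$ and $\varepsilon\approx0.16$. The stronger bound in \eqref{eq:old} is about $0.10$.
\end{example}

For a general instance, let $\sigma_i$ be the standard deviation of $P_i$, and define
\begin{equation}\label{eq:params}
r_i=\frac{\sigma_i}{\qh_i},\qquad \tau=\Big(\sum_i r_i^2\Big)^{1/2},\qquad r=\max_i r_i,\qquad \kappa=\max_i\frac{r_i}{\theta_i}\in[0,\infty],
\end{equation}
with $0/0=0$. Under the support assumption above, $r_i\le d_i$.

Let $\bm X$ be uniform on $\{-1,1\}^n$, and put $S=\sum_iw_iX_i$ and $B=\prod_i\sqrt{1-\theta_i^2}$. Then
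\begin{equation}\label{eq:tilt}
\mu_{\phv}(\xv)=2^{-n}B\,e^{\langle\bm w,\xv\rangle/2},\qquad \varepsilon=\frac B2\,\E e^{-|S|/2}.
\end{equation}
In particular $\varepsilon\le B/2\le\exp(-\frac12\sum_i\theta_i^2)$, so every instance satisfies
\begin{equation}\label{eq:budget}
\sum_i\theta_i^2\le2L,\qquad \tau\le\kappa\sqrt{2L}.
\end{equation}

We use three classical facts.

\emph{The Kolmogorov--Rogozin inequality}~\cite{Rogozin,Esseen}. Let $Q(Z,\ell)=\sup_z\prob(z\le Z\le z+\ell)$. For independent real random variables $Z_i$ and $0<\ell_i\le\ell$,
\begin{equation}\label{eq:KR}
Q\Big(\sum_iZ_i,\ell\Big)\le C\ell\,\Big(\sum_i\ell_i^2\big(1-Q(Z_i,\ell_i)\big)\Big)^{-1/2}.
\end{equation}

\emph{P\'olya's criterion}~\cite{Polya}. If $g:[0,\infty)\to[0,\infty)$ is continuous, convex and tends to $0$ at infinity, then $g(|s|)=\int\cos(ts)\,\nu(dt)$ for a finite nonnegative measure $\nu$.

\emph{Wallis' integrals.} The numbers $\beta_n=\frac1\pi\int_0^\pi|\cos t|^n\,dt$ decrease with $n$, equal $2^{-n}\binom n{n/2}$ for even $n$, and for $n\ge1$ satisfy
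\begin{equation}\label{eq:wallis}
n\beta_n\beta_{n-1}=\frac2\pi,\qquad \frac{2}{\pi(n+1)}\le\beta_n^2\le\frac2{\pi n}.
\end{equation}

\section{Sensitivity to Revealed Trustworthiness}\label{sec:sens}

Revealing trustworthiness helps only when it overturns the vote, and close votes are the easiest to overturn. We express the gain as a function of the vote margin, and then bound it in terms of the variances and in terms of the weight errors.

\subsection{Margin Sensitivity Analysis}

For probability densities $f,f'$ with respect to a common measure, define the \emph{profile} of $(f,f')$ by
\[
G(s)=\int\big(e^{-s/2}f'-e^{s/2}f\big)_+,\qquad s\ge0 .
\]
This is a rescaled hockey-stick divergence. The following properties are standard (see~\cite{SV} for integral representations of this kind), and we include the short proofs.

\begin{lemma}\label{lem:profile}
Let $\rho=\int\sqrt{ff'}$ be the affinity of the pair.
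\begin{enumerate}
\item[(a)] $G$ is continuous and convex, and $e^{s/2}G(s)$ is non-increasing.
\item[(b)] $G(0)\le\sqrt{1-\rho^2}$ and $G(s)\ge G(0)-s$.
\item[(c)] If a measure-preserving involution exchanges $f$ and $f'$, then $\int_0^\infty G=2(1-\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each point, $h(s)=e^{-s/2}f'-e^{s/2}f$ is non-increasing and $h''=h/4$. Thus $h$ is convex while positive, and $h_+$ is convex. Continuity follows by dominated convergence. Also $e^{s/2}G(s)=\int(f'-e^sf)_+$.

(b) We have $G(0)=\frac12\int|\sqrt f-\sqrt{f'}|(\sqrt f+\sqrt{f'})$, and Cauchy--Schwarz gives the first claim. With $A=\{f'>f\}$ we have $G(s)\ge e^{-s/2}\int_Af'-e^{s/2}\int_Af$, with equality at $0$. So the right derivative of $G$ at $0$ is at least $-1$, and convexity gives the second claim.

(c) Direct integration gives $\int_0^\infty h_+(s)\,ds=2(\sqrt{f'}-\sqrt f)^2$ on $A$, and $0$ elsewhere. By the symmetry, $\int_0^\infty G=\int(\sqrt{f'}-\sqrt f)^2=2(1-\rho)$.
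\end{proof}

Put $U_i=P_i/\ph_i$ and $U_i'=(1-P_i)/\qh_i$. Both have mean $1$, and since $\qh_i\le\ph_i$,
\begin{equation}\label{eq:U}
U_i-U_i'=\frac{P_i-\ph_i}{\ph_i\qh_i},\qquad U_i+U_i'\ge\frac1{\ph_i}.
\end{equation}
The function
\[
f_{\xv}(\Pv)=\frac{\mu_{\Pv}(\xv)}{\mu_{\phv}(\xv)}=\prod_{i:x_i=1}U_i\prod_{i:x_i=-1}U_i'
\]
is a probability density with respect to the law of $\Pv$. Let $G_{\xv}$ be the profile of $(f_{\xv},f_{-\xv})$.

\begin{lemma}\label{lem:identity}
Let $\bm X^*=\bm X$ if $S\ge0$, and $\bm X^*=-\bm X$ otherwise. Then
\[
\SoO(\Pv)=\frac B2\,\E\,G_{\bm X^*}(|S|).
\]
\end{lemma}

\begin{proof}
If $s=\langle\bm w,\xv\rangle\ge0$, then $\min\{\mu_{\phv}(\xv),\mu_{\phv}(-\xv)\}=\E\mu_{\Pv}(-\xv)$. Subtracting $\E\min\{\mu_{\Pv}(\xv),\mu_{\Pv}(-\xv)\}$ leaves
\[
\E\big(\mu_{\Pv}(-\xv)-\mu_{\Pv}(\xv)\big)_+=2^{-n}B\,G_{\xv}(s),
\]
by \eqref{eq:tilt}. The terms of \eqref{eq:err} for $\xv$ and $-\xv$ are equal, so summing proves the claim.
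\end{proof}

\subsection{Variance Sensitivity Analysis}

The profiles depend on which sources are correct. They nevertheless have a common envelope of height $O(\tau)$ and area $O(\tau^2)$.

\begin{lemma}\label{lem:envelope}
Let $g=\max_{\xv}G_{\xv}$. Then $e^{s/2}g(s)$ is non-increasing, $g(0)\le\min\{1,\sqrt2\,\tau\}$, and $\int_0^\infty g\le4\tau^2$. In particular,
\begin{equation}\label{eq:l2}
\SoO(\Pv)\le\varepsilon\min\{1,\sqrt2\,\tau\}.
\end{equation}
\end{lemma}

\begin{proof}
For every $\xv$, the pair $(f_{\xv},f_{-\xv})$ has affinity $\rho=\prod_i\rho_i$, where $\rho_i=\E\sqrt{U_iU_i'}$. By \eqref{eq:U},
\[
1-\rho_i=\frac12\E\Big(\sqrt{U_i}-\sqrt{U_i'}\Big)^2\le\frac12\E\frac{(U_i-U_i')^2}{U_i+U_i'}\le\frac{r_i^2}{2\ph_i}\le r_i^2 .
\]
Hence $1-\rho^2\le2\tau^2$, and Lemma~\ref{lem:profile}(a,b) gives the first two claims.

Let $\tilde\Pv$ be an independent copy of $\Pv$, and let $\tilde G$ be the profile of the pair
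\[
\big(f_{\xv}(\Pv)f_{-\xv}(\tilde\Pv),\ f_{-\xv}(\Pv)f_{\xv}(\tilde\Pv)\big).
\]
Exchanging $P_i$ with $\tilde P_i$ preserves the underlying law and has the same effect as flipping $x_i$. So $\tilde G$ does not depend on $\xv$. Jensen's inequality in $\tilde\Pv$ gives $\tilde G\ge G_{\xv}$ for every $\xv$, and thus $\tilde G\ge g$. The new pair has affinity $\rho^2$, and its members are exchanged by swapping $\Pv$ and $\tilde\Pv$. Lemma~\ref{lem:profile}(c) gives $\int_0^\infty g\le2(1-\rho^2)\le4\tau^2$.

Finally, $g(s)\le g(0)e^{-s/2}$, so \eqref{eq:l2} follows from Lemma~\ref{lem:identity} and \eqref{eq:tilt}.
\end{proof}

Inequality \eqref{eq:l2} already replaces the sum in \eqref{eq:old} by a Euclidean norm. To gain more, we use a group of weak sources to spread out the margin. The group is chosen weak enough to affect $\varepsilon$ by only a constant factor.

\begin{lemma}\label{lem:local}
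Let $J$ be a set of sources with $\sum_{i\in J}\theta_i^2\le1/2$ and $D_J:=\sum_{i\in J}\min\{\theta_i,\tau\}^2>0$. Then
\[
\SoO(\Pv)\le C\varepsilon\,\tau^2/\sqrt{D_J}.
\]
\end{lemma}

\begin{proof}
We may delete from $J$ the sources with $\theta_i=0$. By Lemma~\ref{lem:identity} and \eqref{eq:tilt}, it suffices to prove
\begin{equation}\label{eq:goal}
\E g(|S|)\le C\tau^2D_J^{-1/2}\,\E e^{-|S|/2}.
\end{equation}
For $s\ge1$, Lemma~\ref{lem:envelope} gives $e^{s/2}g(s)\le e^{1/2}g(1)\le e^{1/2}\int_0^1g\le7\tau^2$. Since $D_J\le1/2$, this handles the event $|S|\ge1$. It remains to treat $g_0=g\,\mathbf 1_{[0,1)}$.

Write $S=S_J+Z$ with $S_J=\sum_{i\in J}w_iX_i$, and condition on $Z$. Since $S_J$ is symmetric, we may suppose that $Z=-z$ with $z\ge0$. Let $M=\sum_{i\in J}w_i\Upsilon_i$, where the $\Upsilon_i$ are independent signs with $\prob(\Upsilon_i=1)=\ph_i$. Let $B_J=\prod_{i\in J}\sqrt{1-\theta_i^2}\ge2^{-1/2}$. On the event $|S_J-z|<1$ we have $e^{(S_J-z+1)/2}\ge1$. Applying \eqref{eq:tilt} to the sources in $J$ therefore gives
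\[
\E g_0(|S_J-z|)\le e^{(1-z)/2}\,\E\big[e^{S_J/2}g(|S_J-z|)\big]=e^{(1-z)/2}B_J^{-1}\,\E g(|M-z|).
\]
Split the line into intervals of length $\tau$. As $g$ is non-increasing,
\[
\E g(|M-z|)\le2Q(M,\tau)\sum_{k\ge0}g(k\tau)\le2Q(M,\tau)\Big(g(0)+\frac1\tau\int_0^\infty g\Big)\le11\,\tau\,Q(M,\tau).
\]
Take $\ell_i=\min\{\theta_i,\tau\}$. Since $\ell_i<2w_i$, we have $Q(w_i\Upsilon_i,\ell_i)=\ph_i\le6/7$ for $i\in J$. So \eqref{eq:KR} gives $Q(M,\tau)\le C\tau D_J^{-1/2}$, and
\[
\E g_0(|S_J-z|)\le C\tau^2D_J^{-1/2}e^{-z/2}.
\]
On the other hand, $\E S_J^2\le9\sum_{i\in J}\theta_i^2\le9/2$, so Jensen's inequality gives
\[
\E e^{-|S_J-z|/2}\ge e^{-z/2}e^{-\E|S_J|/2}\ge e^{-2}e^{-z/2}.
\]
Comparing the last two displays and averaging over $Z$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Weight Sensitivity Analysis}

Let $W_i=\log(P_i/(1-P_i))$ be the ideal weight of source $i$. For $\av\in[0,1]^n$, consider the condition
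\begin{equation}\label{eq:a}
|U_i-U_i'|\le a_i(U_i+U_i')\quad\text{almost surely, for every } i.
\end{equation}
Since $U_i/U_i'=e^{W_i-w_i}$, it says that $|W_i-w_i|\le2\artanh a_i$. The right side is the weight of a source with trustworthiness $u_i=(1+a_i)/2$. Let $g_{\av}$ be the profile of the pair $(\mu_{\uv}(\yv),\mu_{\uv}(-\yv))$ on $\{-1,1\}^n$. By \eqref{eq:err} and Lemma~\ref{lem:profile}(c),
\begin{equation}\label{eq:ga}
g_{\av}(0)=1-2\err(\uv),\qquad \int_0^\infty g_{\av}=2\Big(1-\prod_i\sqrt{1-a_i^2}\Big).
\end{equation}
The next lemma compares revealing $\Pv$ with adding these $n$ sources. We write $\phv\oplus\uv$ for the concatenated vector. The decomposition in the proof is the reduction to randomized response of~\cite{KOV}.

\begin{lemma}\label{lem:extra}
Under \eqref{eq:a},
\[
\SoO(\Pv)\le\frac B2\,\E g_{\av}(|S|)=\err(\phv)-\err(\phv\oplus\uv).
\]
Equality holds if \eqref{eq:a} is an equality almost surely for every $i$.
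\end{lemma}

\begin{proof}
We show that $G_{\xv}\le g_{\av}$. A coordinate with $a_i=0$ has $U_i=U_i'=1$ and $u_i=1/2$. It affects neither profile, so we may omit it in this comparison. For the other coordinates put
\[
K_{i,\pm1}=\frac{U_i+U_i'}2\pm\frac{U_i-U_i'}{2a_i}.
\]
These variables are nonnegative, have mean $1$, and satisfy
\[
U_i=u_iK_{i,1}+(1-u_i)K_{i,-1},\qquad U_i'=(1-u_i)K_{i,1}+u_iK_{i,-1}.
\]
Hence $f_{\pm\xv}=\sum_{\yv}\mu_{\uv}(\pm\yv)\prod_iK_{i,x_iy_i}$. Subadditivity of the positive part and independence give
\[
G_{\xv}(s)\le\sum_{\yv}\big(e^{-s/2}\mu_{\uv}(-\yv)-e^{s/2}\mu_{\uv}(\yv)\big)_+\,\E\prod_iK_{i,x_iy_i}=g_{\av}(s).
\]
If \eqref{eq:a} is an equality, then $K_{i,1}K_{i,-1}=0$. At each outcome only one $\yv$ then contributes, so $G_{\xv}=g_{\av}$. Lemma~\ref{lem:identity} now gives the inequality and its equality case.

For the identity, take $\xv$ with $s=\langle\bm w,\xv\rangle\ge0$. Then
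\[
\mu_{\phv}(-\xv)-\sum_{\yv}\min\big\{\mu_{\phv}(\xv)\mu_{\uv}(\yv),\ \mu_{\phv}(-\xv)\mu_{\uv}(-\yv)\big\}=2^{-n}B\,g_{\av}(s),
\]
and we sum as in Lemma~\ref{lem:identity}.
\end{proof}

The convexity of the profile allows us to reduce to equal weights. Let $T=X_1+\dots+X_n$.

\begin{lemma}\label{lem:fourier}
Suppose that $w_i\ge w>0$ for all $i$. Then
\[
\E g_{\av}(|S|)\le\beta_n\Big(g_{\av}(0)+\frac1w\int_0^\infty g_{\av}\Big).
\]
If $n$ is even, then also $\E g_{\av}(|S|)\le\E g_{\av}(w|T|)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:profile}(a), P\'olya's criterion applies to $g_{\av}$. With the resulting measure $\nu$, the inequality of arithmetic and geometric means gives
\[
\E g_{\av}(|S|)=\int\prod_i\cos(tw_i)\,\nu(dt)\le\frac1n\sum_i\int|\cos(tw_i)|^n\,\nu(dt).
\]
For even $n$, the $i$th integral equals $\E g_{\av}(w_i|T|)\le\E g_{\av}(w|T|)$.

For any $n$, the function $|\cos t|^n$ is continuous and piecewise smooth. It therefore has an absolutely convergent Fourier series $\sum_{k\in\mathbb Z}\gamma_k\cos(2kt)$, with $\gamma_{-k}=\gamma_k$. Since the function is nonnegative, $|\gamma_k|\le\gamma_0=\beta_n$. The $i$th integral is thus
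\[
\sum_{k\in\mathbb Z}\gamma_k\,g_{\av}(2|k|w_i)\le\beta_n\Big(g_{\av}(0)+2\sum_{k\ge1}g_{\av}(2kw)\Big)\le\beta_n\Big(g_{\av}(0)+\frac1w\int_0^\infty g_{\av}\Big).\qedhere
\]
\end{proof}

\section{Stability}\label{sec:stab}

We first describe the distributions that make the gap largest. They supply the lower bounds for both of the stability results that follow.

\subsection{Extreme Distributions}

For $\av\in[0,1)^n$, the \emph{weight-extreme distribution} lets $W_i$ take only the values $w_i\pm2\artanh a_i$, with probabilities chosen so that $\E P_i=\ph_i$. Equivalently,
\[
2P_i-1\in\Big\{\frac{\theta_i+a_i}{1+a_i\theta_i},\ \frac{\theta_i-a_i}{1-a_i\theta_i}\Big\}.
\]
This is the extreme distribution of~\cite{Bai} for an interval that is symmetric on the scale of weights. It gives equality in Lemma~\ref{lem:extra}.

\begin{theorem}[Exact worst case]\label{thm:exact}
Let $n$ be even, $\theta\in(0,1)$ and $\av\in[0,1)^n$. Among all instances with $n$ sources, $\theta_i\ge\theta$ and $|W_i-w_i|\le2\artanh a_i$, the largest gap is
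\[
\err(\pv_\theta)-\err(\pv_\theta\oplus\uv),\qquad\text{where }\ \pv_\theta=\big(\tfrac{1+\theta}2,\dots,\tfrac{1+\theta}2\big),\quad u_i=\tfrac{1+a_i}2 .
\]
It is attained by the weight-extreme distribution with $\phv=\pv_\theta$.
\end{theorem}

\begin{proof}
Let $w=2\artanh\theta$. Since $B\le(1-\theta^2)^{n/2}$, Lemmas~\ref{lem:extra} and~\ref{lem:fourier} give
\[
\SoO(\Pv)\le\tfrac12(1-\theta^2)^{n/2}\,\E g_{\av}(w|T|).
\]
By Lemma~\ref{lem:extra}, the right side is the gap of the stated instance and has the stated value.
\end{proof}

Let $H(n,\theta,a)$ denote the weight-extreme instance with all $\theta_i=\theta$ and all $a_i=a$, where $0<a\le\theta<1$. It satisfies
\begin{equation}\label{eq:H}
P_i\ge\frac12,\qquad \frac{|P_i-\ph_i|}{\qh_i}\le\frac{a(1+\theta)}{1-a\theta},
\end{equation}
and the last bound is at most $2a$ when $\theta\le1/2$.

Whenever all $a_i$ equal some $a\in[0,1]$, the number $\err(\uv)$ is the error of simple majority. That error is the same for $n$ sources as for $m$ sources, where $m$ is the largest odd integer not exceeding $n$. The beta integral for a binomial tail and \eqref{eq:ga} then give
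\begin{equation}\label{eq:maj}
g_{\av}(0)=m\beta_{m-1}\int_0^a(1-z^2)^{(m-1)/2}\,dz .
\end{equation}
For even $n$, \eqref{eq:wallis} shows that $m\beta_{m-1}=n\beta_n$.

\subsection{Stability of Optimality under Bounded Support}

We now return to the setting of \eqref{eq:old}.

\begin{theorem}[Sharp Stability of Optimality]\label{thm:sharp}
Let $\theta>0$ and $d\in[0,1]$. If $\ph_i\ge(1+\theta)/2$ and $|P_i-\ph_i|\le d(1-\ph_i)$ for all $i$, then for any number of sources,
\begin{equation}\label{eq:sharp}
\SoO(\Pv)\le\frac d\pi+\frac1{\sqrt{8\pi e}}\,\frac{d^2}{\theta^2}.
\end{equation}
For $n\ge2$ we have, more precisely,
\begin{equation}\label{eq:sharpn}
\SoO(\Pv)\le\Big(\frac d\pi+\frac{\sqrt n\,d^2}{\sqrt{8\pi}\,\theta}\Big)\prod_i\sqrt{1-\theta_i^2}.
\end{equation}
Both constants in \eqref{eq:sharp} are optimal. If a bound $C_1d+C_2d^2/\theta^2$ holds for all $\theta$, $d$ and all such instances with $P_i\ge1/2$, then $C_1\ge1/\pi$ and $C_2\ge1/\sqrt{8\pi e}$.
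\end{theorem}

\begin{proof}
\emph{Upper bounds.} By \eqref{eq:U}, $|U_i-U_i'|\le d/\ph_i\le d(U_i+U_i')$. So \eqref{eq:a} holds with all $a_i=d$. Let $n\ge2$. From \eqref{eq:maj} and \eqref{eq:wallis},
\[
\beta_n\,g_{\av}(0)\le m\beta_m\beta_{m-1}\,d=\frac{2d}\pi .
\]
From \eqref{eq:ga} and Bernoulli's inequality, $\int_0^\infty g_{\av}=2(1-(1-d^2)^{n/2})\le nd^2$. Lemma~\ref{lem:extra}, and Lemma~\ref{lem:fourier} with $w=2\theta$, give
\[
\SoO(\Pv)\le\frac B2\Big(\frac{2d}\pi+\sqrt{\frac2{\pi n}}\;\frac{nd^2}{2\theta}\Big),
\]
which is \eqref{eq:sharpn}. Now $B\le1$ and $B\theta\sqrt n\le\theta\sqrt n\,e^{-n\theta^2/2}\le e^{-1/2}$, so \eqref{eq:sharp} follows.

For $n=1$ we use $(z-\theta_1)_+\le z^2/(4\theta_1)$ with $z=2(\ph_1-P_1)$, and $\theta_1(1-\theta_1)^2\le4/27$. They give
\[
\SoO(\Pv)=\E(1-2P_1)_+\le\frac{d^2(1-\theta_1)^2}{4\theta_1}\le\frac{d^2}{27\theta^2},
\]
which implies \eqref{eq:sharp}.

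\emph{The first constant.} Take $H(n,\theta,a)$ with $n$ even, and $d=a(1+\theta)/(1-a\theta)$ as in \eqref{eq:H}. Keeping only the event $S=0$ in the equality case of Lemma~\ref{lem:extra} gives $\SoO(\Pv)\ge\frac12B\beta_ng_{\av}(0)$. Divide the assumed bound by $d$ and let $a\to0$. By \eqref{eq:maj},
\[
C_1\ge\frac{(1-\theta^2)^{n/2}\,n\beta_n^2}{2(1+\theta)}.
\]
Letting $\theta\to0$ and then $n\to\infty$ gives $C_1\ge1/\pi$.

\emph{The second constant.} Fix $k\in(0,1]$, take $H(n,n^{-1/2},kn^{-1/2})$, and let $n\to\infty$. Then $d\to0$ and $d/\theta\to k$. For the sources $\phv$, the weighted sum of indicators has mean tending to $2$ and variance tending to $4$. For the sources $\phv\oplus\uv$, the limits are $2(1+k^2)$ and $4(1+k^2)$. The summands tend to zero uniformly, so the central limit theorem and Lemma~\ref{lem:extra} give
\begin{equation}\label{eq:clt}
\SoO(\Pv)\to\Phi\big(\sqrt{1+k^2}\big)-\Phi(1),
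\end{equation}
where $\Phi$ is the standard normal distribution function. This limit is at most $C_2k^2$. Letting $k\to0$ gives $C_2\ge\Phi'(1)/2=1/\sqrt{8\pi e}$.
\end{proof}

In Example~\ref{ex}, the bounds \eqref{eq:sharp} and \eqref{eq:sharpn} are about $0.0112$ and $0.0087$, against $0.10$ from \eqref{eq:old}. The older bound can still be the smaller one on particular instances. It is even an equality for two sources of equal trust when one is known exactly and the other takes the values $\ph\pm\delta\ge1/2$.

Theorem~\ref{thm:sharp} gives a precise form to the observation in~\cite{Bai} that the number of sources matters little. Its proof also shows where that observation fails. With $k=1$ in \eqref{eq:clt}, every $P_i$ is at least $1/2$ and is within $O(n^{-1/2})$ of its trust value, yet the gap tends to $\Phi(\sqrt2)-\Phi(1)\approx0.08$. Small uncertainty alone does not ensure stability unless it is also small relative to the advantages.

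\subsection{Stability of Optimality under Arbitrary Distributions}

We now assume nothing about the supports, so that Beta distributions, for example, are covered. The sources may also have very different advantages. Recall the parameters $\tau,r,\kappa$ from \eqref{eq:params}.

\begin{theorem}[General Stability of Optimality]\label{thm:upper}
Every instance satisfies
\begin{equation}\label{eq:upper}
\SoO(\Pv)\le C\varepsilon\,\min\big\{1,\ \tau,\ \tau^2+\kappa\tau+r\sqrt L\big\}.
\end{equation}
In particular, whatever the number of sources,
\begin{equation}\label{eq:nfree}
\SoO(\Pv)\le C\varepsilon\big(r\sqrt L+\kappa^2L\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:l2}, only the third entry of the minimum needs proof, and we may assume $0<\tau\le1/2$ and $\kappa<\infty$. Let $I=\{i:\theta_i\le\tau\}$.

\emph{Case 1: $\sum_{i\in I}r_i^2\ge\tau^2/2$.} Then $\sum_{i\in I}\theta_i^2\ge\tau^2/(2\kappa^2)$. If $\sum_{i\in I}\theta_i^2\le1/2$, take $J=I$. Otherwise add elements of $I$ to $J$ until $\sum_{i\in J}\theta_i^2$ first reaches $1/4$. Each term is at most $1/4$, so in both cases
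\[
\min\Big\{\frac14,\frac{\tau^2}{2\kappa^2}\Big\}\le D_J=\sum_{i\in J}\theta_i^2\le\frac12 .
\]
Lemma~\ref{lem:local} gives $\SoO(\Pv)\le C\varepsilon(\tau^2+\kappa\tau)$.

\emph{Case 2: $\sum_{i\notin I}r_i^2>\tau^2/2$.} The number $N$ of sources outside $I$ is then at least $\tau^2/(2r^2)$. If $N<4L$, then $\tau\le r\sqrt{8L}$ and \eqref{eq:l2} suffices. Otherwise let $J$ consist of the $\lfloor N/(4L)\rfloor$ sources outside $I$ with the smallest advantages. This is possible because $4L\ge4\log2>1$, and we have $|J|\ge N/(8L)$. By \eqref{eq:budget},
\[
\sum_{i\in J}\theta_i^2\le\frac{|J|}N\cdot2L\le\frac12,\qquad D_J=|J|\tau^2\ge\frac{\tau^4}{16r^2L}.
\]
Lemma~\ref{lem:local} gives $\SoO(\Pv)\le C\varepsilon r\sqrt L$.

This proves \eqref{eq:upper}. Since $\tau\le\kappa\sqrt{2L}$ and $2L\ge1$, we have $\tau^2+\kappa\tau\le4\kappa^2L$, which gives \eqref{eq:nfree}.
\end{proof}

Theorem~\ref{thm:upper} implies \eqref{eq:old} up to a constant on every instance, because $\tau\le\sum_id_i$ and $1-\prod_i(1-d_i/2)\ge\frac13\min\{1,\sum_id_i\}$. To show that its order cannot be improved, we use $H(n,\theta,a)$ together with two known sources, which let us adjust the decision error.

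\begin{lemma}\label{lem:lower}
Let $n$ be even and $0<a\le\theta\le1/2$. Put $t=a\sqrt n$ and $y=\theta\sqrt n$, and assume $t\le1$. Add to $H(n,\theta,a)$ two sources with deterministic trustworthiness and common weight $v\ge0$. The resulting instance, with decision error $\varepsilon_v$, satisfies
\[
\SoO(\Pv)\ge c\,\varepsilon_v\,t\,(t+\theta)\Big(1+\frac1y\Big).
\]
Moreover $\varepsilon_0\ge\frac12e^{-y^2-3y/2}$, and $\varepsilon_v$ takes every value in $(0,\varepsilon_0]$.
\end{lemma}

\begin{proof}
Let $w=2\artanh\theta\le3\theta$, so that $S=wT+v(X_{n+1}+X_{n+2})$. The added sources have $a_i=0$ and do not affect $g_{\av}$. The equality case of Lemma~\ref{lem:extra} and \eqref{eq:tilt} give
\[
\frac{\SoO(\Pv)}{\varepsilon_v}=\frac{\E g_{\av}(|S|)}{\E e^{-|S|/2}}.
\]

We start with the numerator. In \eqref{eq:maj} the prefactor is $n\beta_n\ge\sqrt n/2$, and the integrand is at least $1-t^2/2\ge1/2$. So $g_{\av}(0)\ge t/4$, and Lemma~\ref{lem:profile}(b) gives $g_{\av}\ge t/8$ on $[0,t/8]$. By Stirling's formula, $\prob(T=j)\ge c/\sqrt n$ for even $j$ with $|j|\le\sqrt n$. Hence $\prob(|T|\le z)\ge c(1+z)/\sqrt n$ for $0\le z\le\sqrt n$. The added sources cancel with probability $1/2$, and $t/\theta\le\sqrt n$, so
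\[
\E g_{\av}(|S|)\ge\frac t{16}\,\prob\Big(|T|\le\frac t{24\theta}\Big)\ge c\,\frac{t(t+\theta)}y .
\]

For the denominator, every real $z$ satisfies
\[
\E e^{-|wT+z|/2}\le\beta_n\sum_{j\in\mathbb Z}e^{-|jw+z/2|}\le\frac{2\beta_n}{1-e^{-w}}=\frac{\beta_n(1+\theta)}\theta\le\frac2y .
\]
Thus $\E e^{-|S|/2}\le\min\{1,2/y\}$, and the first claim follows.

For $v=0$ we have $B=(1-\theta^2)^{n/2}\ge e^{-y^2}$, and Jensen's inequality gives $\E e^{-|S|/2}\ge e^{-w\sqrt n/2}\ge e^{-3y/2}$. Finally, \eqref{eq:tilt} shows that $\varepsilon_v$ is continuous in $v$ and tends to $0$ as $v\to\infty$.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\varepsilon\in(0,1/4]$ and $L=\log(1/\varepsilon)$, and let $\tau_0,r_0,\kappa_0>0$ satisfy $\tau_0\le\kappa_0\sqrt{2L}$. There is an instance with decision error exactly $\varepsilon$, all $P_i\ge1/2$, $\tau\le\tau_0$, $r\le r_0$ and $\kappa\le\kappa_0$, such that
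\[
\SoO(\Pv)\ge c\,\varepsilon\,\min\big\{1,\ \tau_0,\ \tau_0^2+\kappa_0\tau_0+r_0\sqrt L\big\}.
\]
\end{theorem}

The condition on $\tau_0$ loses nothing, since every instance satisfies \eqref{eq:budget}.

\begin{proof}
Put $t=\min\{1,\tau_0\}/16$ and $k=\min\{1,\kappa_0\}$. Since $L\ge\log4>1$, we have $2t/k\le\sqrt{2L}/8\le\sqrt L/4$. Let $n$ be the least even integer that is at least $\max\{L,4t^2/r_0^2\}$. Then $n$ is at most three times this maximum. For $y\in[2t/k,\sqrt L/4]$, set $\theta=y/\sqrt n$ and $a=t/\sqrt n$.

We have $a\le\theta\le1/4$, so Lemma~\ref{lem:lower} applies. By \eqref{eq:H}, its instance has
\[
r\le2a\le r_0,\qquad \tau\le2t\le\tau_0,\qquad \kappa\le2t/y\le\kappa_0 .
\]
Also $y^2+3y/2\le L/2$, so $\varepsilon_0\ge\frac12\sqrt\varepsilon\ge\varepsilon$. We can therefore choose $v$ with $\varepsilon_v=\varepsilon$.

For $y=2t/k$, Lemma~\ref{lem:lower} gives $\SoO(\Pv)\ge c\,\varepsilon(t^2+kt)$. For $y=\sqrt L/4$ it gives
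\[
\SoO(\Pv)\ge c\,\varepsilon\,t\sqrt{L/n}\ge c\,\varepsilon\min\{t,r_0\sqrt L\}.
\]
The better of the two instances has gap at least $c\,\varepsilon\,(t^2+kt+\min\{t,r_0\sqrt L\})$. If $\tau_0\ge1$, or $\kappa_0\ge1$, or $r_0\sqrt L\ge t$, the expression in parentheses is at least $c\min\{1,\tau_0\}$. Otherwise it is at least $c(\tau_0^2+\kappa_0\tau_0+r_0\sqrt L)$.
\end{proof}

The instances in this proof have $d_i\le2a$ for every uncertain source. So Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true if the parameters \eqref{eq:params} are defined from $d_i$ in place of $r_i$, as in the setting of~\cite{Bai}.

Our last result concerns the absolute loss. There the division by $1-\ph_i$ can be removed, so very reliable sources cause no difficulty.

\begin{corollary}\label{cor:abs}
Every instance satisfies
\[
\SoO(\Pv)\le C\Big(\max_i\sigma_i+\max_i\frac{\sigma_i^2}{\theta_i^2}\Big).
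\]
For $0<\sigma\le\theta\le1/2$, the supremum of the gap over instances of all sizes with $\sigma_i\le\sigma$ and $\theta_i\ge\theta$ is within constant factors of $\sigma+\sigma^2/\theta^2$.
\end{corollary}

\begin{proof}
Let $R=\{i:\qh_i\le\varepsilon^{1/4}/4\}$. For $i\in R$ we have $\sqrt{1-\theta_i^2}\le2\sqrt{\qh_i}\le\varepsilon^{1/8}$. So $\varepsilon<B\le\varepsilon^{|R|/8}$, and $|R|\le7$.

The function $\err$ is $1$-Lipschitz in each coordinate, because it is a minimum, over decision rules, of probabilities that are affine in that coordinate. Replacing $P_i$ by $\ph_i$ for $i\in R$ therefore changes the gap by at most $7\max_i\sigma_i$, and does not change $\varepsilon$. Afterwards $r_i\le4\varepsilon^{-1/4}\sigma_i$ for all $i$. The upper bound follows from \eqref{eq:nfree}, since $\varepsilon^{3/4}\sqrt L$ and $\varepsilon^{1/2}L$ are bounded.

For the lower bound, take $H(n,\theta,\sigma)$ with $n$ the largest even integer not exceeding $\theta^{-2}$. By \eqref{eq:H}, $\sigma_i\le2\sigma\qh_i\le\sigma$. Sources of weight $v=0$ change neither the error nor the gap, so Lemma~\ref{lem:lower} applies with $2^{-1/2}\le y\le1$ and $t=y\sigma/\theta$. It gives a gap of at least $c(\sigma+\sigma^2/\theta^2)$.
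\end{proof}

\section{Conclusion and Future Work}

We have determined how much accuracy WMV can lose by using unbiased trust in place of trustworthiness. The loss has a linear part, caused by tied votes, and a quadratic part, governed by the ratio of uncertainty to advantage. Both are bounded independently of the number of sources. Under bounded support we found the best constant for each part, and for arbitrary distributions we found the order of the worst-case loss relative to the decision error.

Some questions remain. Theorem~\ref{thm:exact} does not identify the worst case for an odd number of sources. We have not optimized the constant in Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} does not cover decision errors above $1/4$. Our proofs also use unbiasedness and independence throughout, so biased trust and correlated trustworthiness will need further ideas.

\end{document}
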